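\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Abs}{\mathtt{Abs}}
\newcommand{\Lgg}{\textsc{Lgg}}

\begin{document}
\title{Computing the Anti-Unification Type of Linear Shallow
Subterm-Collapsing Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Equational anti-unification is usually studied one theory at a time, with a
separate argument to show that the theory is unitary, finitary, infinitary, or
nullary. This paper automates that classification for linear shallow
subterm-collapsing theories. Their finitely many axioms equate a linear term,
whose variables are arguments of its root, with one of these variables or with
a ground term. The class contains absorption, units, conditionals, ground
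equations, and all their combinations. Over signatures with infinitely many free
constants and a free symbol of arity at least two, we give an algorithm that
computes the type of such a theory from its axioms. The main step shows that if
some ground problem has no minimal complete set of generalizations, then neither
has some problem of bounded size. For each individual problem, we decide whether
the minimal complete set exists and compute a regular tree grammar for it.
Shallowness cannot be dropped from this last result: for a fixed left-linear
subterm-convergent theory with variables at depth at most three, the existence
of a least general generalization is undecidable.
\end{abstract}

\section{Introduction}

Anti-unification (AU) asks for the most specific patterns of which two given
terms are instances. It goes back to Plotkin and Reynolds~\cite{Plo70,Rey70},
and is now used in program repair, clone detection, and inductive
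synthesis~\cite{CK23}. Several applications compare terms modulo equations.
Library learning, for example, looks for common structure in programs that are
equivalent but written differently~\cite{Cao23}.

Modulo equations, two terms may have several least general generalizations
(lggs), or none. The first question about a theory is therefore its
\emph{type}. A theory is unitary, finitary, or infinitary according to the size
of its minimal complete sets of generalizations (mcsg's), and nullary if some
problem has no such set. The type determines what an AU algorithm can be
expected to return.

The type is known for a list of theories. Associativity and commutativity are
finitary~\cite{AEEM14}, idempotence is infinitary~\cite{CK20i}, and semirings
are nullary~\cite{Cer20}. One unital symbol gives a finitary theory, while two
give a nullary one~\cite{CK20u}. There are fewer results about classes.
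Burghardt~\cite{Bur05} computes a grammar for a complete set of generalizations
when congruence classes are regular. That set need not be minimal, and the
construction does not tell whether a minimal one exists. Flaminio and
Ugolini~\cite{FU25} describe the type algebraically and give sufficient
conditions for it to be unitary. The combination method of~\cite{ACKR25} treats
regular collapse-free theories, whose axioms neither discard a variable nor have
a variable as one side. For the dual problem of unification, the type of a
theory is undecidable~\cite{Nut91}.

Ayala-Rinc\'on, Cerna, Gonz\'alez Barrag\'an, and Kutsia~\cite{ACGK23} studied
the absorption axioms
$f(x,\varepsilon_f)\approx\varepsilon_f\approx f(\varepsilon_f,x)$ as a step
towards AU in subterm-collapsing theories in general. They proposed to represent
the mcsg by a grammar and to combine absorption with other axioms. This paper
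carries out that study for all subterm-collapsing theories that are linear and
shallow. The axioms may share symbols, discard variables, and collapse to
variables. To our knowledge, this is the first algorithm that computes the AU
type across an infinite, syntactically defined class of axioms in which all four
types occur.

We work over signatures with infinitely many free constants and a free symbol of
arity at least two. For finite linear shallow subterm-collapsing theories, the
results are (i) a procedure that computes the type of a problem and a regular
tree grammar for exactly its lggs (Sections~\ref{sec:proc}
and~\ref{sec:correct}), (ii) a bound on the size of the ground problems needed
to detect nullarity (Section~\ref{sec:small}), and (iii) an algorithm that
computes the type of the theory, both for ground inputs and for inputs with
variables (Theorem~\ref{thm:main}). We also show (iv) that the type of a problem
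is undecidable for a fixed theory that is linear and subterm-collapsing but not
shallow (Section~\ref{sec:undec}).

Some ingredients are borrowed. Indexing variables by pairs of states of a finite
automaton is Burghardt's idea~\cite{Bur05}. Problems are viewed as elements of a
product algebra in~\cite{FU25}. Our reduced generalizations resemble the tight
generalizations of Cerna and Buran~\cite{CB22}. Shallow axioms are a standard
decidable case in unification~\cite{CHJ94}. A question analogous to (i) was
decided for least common subsumers in the description logic
$\mathcal{EL}$~\cite{ZT13}. A relative of (iv) is the undecidability of the
common term problem for dwindling string-rewriting systems~\cite{AHN17}.

\section{Preliminaries}

We use standard notions of term rewriting~\cite{BN98}. Given axioms $E$, a
symbol is \emph{free} if it does not occur in $E$. Throughout, the signature has
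finitely many symbols of positive arity, including a free one of arity at least
two, and countably infinitely many free constants. Its finite part is given to
the algorithms together with $E$.

\begin{definition}[LSC theory]
A \emph{linear shallow subterm-collapsing} (LSC) theory is a finite set of
axioms $f(l_1,\dots,l_n)\approx r$, $n\ge0$, in which every $l_i$ is a variable
or a ground term, no variable occurs twice on the left, and $r$ is a ground term
or one of the $l_i$.
\end{definition}

As is usual for subterm theories, arbitrary ground right-hand sides are allowed.

\begin{definition}[Generalization, mcsg]
We write $r\preceq s$ if $r\sigma\approx_E s$ for some substitution $\sigma$.
Then $r$ \emph{generalizes} $s$, and $s$ is an \emph{instance} of $r$. The two
are \emph{equivalent} if also $s\preceq r$; otherwise the instance is
\emph{strict}. Let $\G(s,t)$ be the set of common generalizations of $s$ and
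$t$. Its $\preceq$-maximal members are the \emph{lggs}. A subset is
\emph{complete} if it contains an instance of every member of $\G(s,t)$. An
\emph{mcsg} is a complete subset whose members are pairwise incomparable.
\end{definition}

An mcsg exists exactly when every generalization has an lgg as an instance. It
then consists of one lgg from each equivalence class (cf.~\cite{Baa89}).

\begin{definition}[Type]
A pair $(s,t)$ is \emph{nullary} if it has no mcsg. Otherwise it is
\emph{unitary}, \emph{finitary}, or \emph{infinitary} according as its mcsg has
one member, finitely many but more than one, or infinitely many. Order the types
by
\[\text{unitary}<\text{finitary}<\text{infinitary}<\text{nullary}.\]
The \emph{type} of $E$ is the largest type of a pair of terms. The \emph{ground
type} of $E$ is the largest type of a pair of ground terms.
\end{definition}

The ground type is the relevant one when input variables are treated as free
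constants. The two notions can differ (Example~\ref{ex:types}).

\begin{example}
The empty theory, the theories of one and of two unital symbols, and the
absorption theories $\Abs$ are LSC, so all four types occur in the class. So are
all finite sets of ground equations and the axioms
$\mathit{if}(\mathit{true},x,y)\approx x$,
$\mathit{if}(\mathit{false},x,y)\approx y$. Finite unions of LSC theories are
LSC.
\end{example}

\begin{example}
An infinite ascending chain does not settle the type. Modulo
$\{f(a)\approx a,\ f(b)\approx b,\ g(c)\approx a,\ g(d)\approx b\}$, the terms
$f^n(x)$ form such a chain in $\G(a,b)$. Nevertheless,
$\{f^n(g(x))\mid n\ge0\}$ is an mcsg. After adding $g(a)\approx a$ and
$g(b)\approx b$, the pair has no lgg at all.
\end{example}

\section{Anti-Unification in LSC Theories}\label{sec:proc}

\subsection{Flat Presentations}

\begin{lemma}\label{lem:flat}
Given an LSC theory, one can either establish $x\approx_E y$ or compute an
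equivalent convergent system $R$, after adding and removing definable symbols,
with the following form. There is a finite set $C$ of constants, all other
constants are free, and every rule is $f(l_1,\dots,l_n)\to r$, where the left
side is linear, each $l_i$ is a variable or lies in $C$, some $l_i$ lies in $C$,
and $r$ lies in $C$ or is one of the $l_i$.
\end{lemma}
\begin{proof}
Name every ground subterm of the axioms by a constant, and let $C$ be the set of
these names. Add the defining equations $f(c_1,\dots,c_n)\approx c$, and use the
names in the axioms. Remove equations between constants by identifying the
constants. Orient the remaining axioms from left to right. They decrease size
and overlap only at the root, so each side of a critical pair is a constant or a
variable.

If a critical pair consists of two distinct constants, identify them and start
again; this makes $C$ smaller. If its sides differ and one is a variable, then
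$x\approx_E y$. Otherwise we end with only trivial critical pairs, so the system
is convergent. Finally, if a rule has left side $f(x_1,\dots,x_n)$, then $f$ is
definable and occurs in no normal form. Delete $f$ and its rules. \qed
\end{proof}

If $x\approx_E y$, every problem is unitary. We exclude this case and fix $R$
and $C$ until Section~\ref{sec:undec}. A rule is \emph{collapsing} if $r$ is a
variable, and \emph{erasing} if some variable $l_i$ differs from $r$.

From now on, terms are in normal form, and $t\sigma$ denotes the normal form of
the instance. We say that $\sigma$ acts \emph{literally} on $t$ if no rewriting
is needed to obtain $t\sigma$. Let $\sigma_C$ be the restriction of $\sigma$ to
the variables that it maps into $C$. All notions extend to tuples of terms, with
one substitution applied to all components.

\begin{lemma}[Pruning]\label{lem:prune}
If $\sigma$ maps no variable of $t$ into $C$, it acts literally on $t$. In
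general, $t\sigma=(t\sigma_C)\sigma$, and $\sigma$ acts literally on
$t\sigma_C$.
\end{lemma}
\begin{proof}
The values of $\sigma$ are normal, so a new redex would be rooted at a
non-variable position of $t$. Whether a rule applies there depends only on the
symbol and on the arguments that lie in $C$. These are unchanged, so the redex
was already in $t$. Apply this to $t\sigma_C$ for the second claim. \qed
\end{proof}

Suppose $x\sigma\notin C$. We call $x$, and its value, \emph{live} if $x$ occurs
in $t\sigma_C$, and \emph{dead} otherwise. We use two consequences of
Lemma~\ref{lem:prune} repeatedly.
\begin{itemize}
\item Dead values can be changed arbitrarily and simultaneously without
changing $t\sigma$.
\item The values of distinct live variables occur in $t\sigma$ at pairwise
disjoint positions.
\end{itemize}

\subsection{Reduced and Final Generalizations}

Pairs of terms form an algebra under componentwise operations. A pair $(t,t)$
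with $t$ ground is \emph{diagonal}. A \emph{problem} is a finite tuple $v$ of
pairs. Its left and right components form tuples $v_L$ and $v_R$, and $\G(v)$ is
the set of tuples that generalize both. Types of problems are defined as for
pairs.

Let $\theta$ be a tuple of terms over $x_1,\dots,x_k$. For a $k$-tuple $\delta$
of terms, $\theta\delta$ is the result of substituting $\delta_i$ for $x_i$. For
a $k$-tuple $\alpha$ of pairs, $\theta(\alpha)$ is the value of $\theta$ in the
algebra of pairs. Thus $(\theta\delta)(\alpha)=\theta(\delta(\alpha))$, and
$\theta\in\G(v)$ if and only if $\theta(\alpha)=v$ for some $\alpha$. Such an
$\alpha$ is a \emph{witness}. Note that a witness is itself a problem.

Unless stated otherwise, $x_1,\dots,x_k$ are the variables that occur in
$\theta$. Variables of $\delta$ that vanish in $\theta\delta$ may be replaced by
a constant without changing $\theta\delta$.

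For a finite set $W$ of problems of equal length, put
$\G(W)=\bigcup_{v\in W}\G(v)$. A witness is now any $\alpha$ with
$\theta(\alpha)\in W$.

\begin{definition}
A tuple is \emph{trivial} if one of its instances is a tuple of distinct
variables. A member $\theta$ of $U=\G(W)$ is \emph{reduced} if no instance of it
in $U$ has fewer variables. It is \emph{final} if $\theta\delta\in U$ implies
that $\delta$ is trivial. The set $U$ is \emph{good} if every member has an
instance that is maximal in $U$. A problem $v$ is \emph{good} if $\G(v)$ is,
that is, if $v$ is not nullary.
\end{definition}

Every member of $U$ has a reduced instance in $U$. If $\theta\delta$ is trivial,
so is $\theta$.

\begin{lemma}\label{lem:count}
If $\theta\delta$ is a tuple of distinct variables, each of them is a component
of $\delta$. Hence a trivial $m$-tuple contains at least $m$ variables, and if
it contains exactly $m$, it is a tuple of distinct variables.
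\end{lemma}
\begin{proof}
Since $\delta$ acts literally on $\theta\delta_C$, the latter is a tuple of
variables. This gives the first claim and the lower bound. In the case of
equality, $\delta$ is a renaming. \qed
\end{proof}

\begin{lemma}\label{lem:final}
A member of $U=\G(W)$ is final if and only if it is reduced and maximal. Every
maximal member is equivalent to a final one, which is unique up to renaming.
\end{lemma}
\begin{proof}
A final tuple is clearly maximal, and it is reduced by Lemma~\ref{lem:count}.
Let $\theta$ be reduced and maximal, and let $\theta\delta\in U$. Then
$\theta\mu=\theta$ for some $\mu=\delta\delta'$. The tuple $\theta\mu_C$ is
equivalent to $\theta$. As $\theta$ is reduced, $\mu$ maps no variable into $C$.
So $\mu$ acts literally, and $\theta\mu=\theta$ makes it the identity. Hence
$\delta$ is trivial.

A reduced instance of a maximal member is therefore final. If two final tuples
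are instances of each other, both substitutions are trivial. By
Lemma~\ref{lem:count}, the tuples have equally many variables and the
substitutions are renamings. \qed
\end{proof}

\subsection{Generalization Procedure}

Fix a problem $v$, which may contain variables. Let $P$ consist of $C$ and all
subterms of $v$. Put $k=(|P|+1)^2$, and take new variables
$X=\{x_1,\dots,x_k\}$. Every member of $\G(v)$ has an instance in $\G(v)$ over
$X$. Indeed, take a witness, give all its dead components one fixed value, and
identify the variables that receive the same pair.

Let $B=P\cup X\cup\{\bot\}$. Let $h$ fix the terms in $P\cup X$ and map every
other term to $\bot$. The set $P\cup X$ contains $C$ and is closed under
subterms. Hence $h(t_1),\dots,h(t_n)$ determine the image of the normal form of
$f(t_1,\dots,t_n)$. This makes $B$ a computable finite algebra and $h$ a
surjective homomorphism.

\begin{definition}[Profile]
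The \emph{profile} of a term over $X$ is the function $B^X\to B$ that it
defines. Profiles of tuples are taken componentwise. A profile is
\emph{solving} if it takes both values $v_L$ and $v_R$. A profile of length
$m\le k$ is \emph{trivial} if it takes the value $(x_1,\dots,x_m)$. We write
$\pi\pi'$ for the result of substituting $\pi'$, of length $m$, for the first
$m$ arguments of $\pi$. A solving profile $\pi$ is \emph{$m$-final} if every
profile $\pi'$ of length $m$ for which $\pi\pi'$ is solving is trivial.
\end{definition}

Every element of $B$ other than $\bot$ has a single preimage under $h$. So a
tuple over $X$ lies in $\G(v)$, or is trivial, exactly when its profile is
solving, or trivial. The procedure $\Lgg(v)$ has three steps.

\begin{description}
\item[(Sat)] Compute all profiles of terms, by closing the profiles of the
variables and constants under the operations of $B$.
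\item[(Aut)] Construct a tree automaton for the following set $\M(v)$ of normal
tuples over $X$. A tuple belongs to $\M(v)$ if, for some $m$, its variables in
order of first occurrence are $x_1,\dots,x_m$ and its profile is $m$-final.
\item[(Chk)] Test whether for every solving profile $\pi$ there is a profile
$\pi'$ of length $k$ such that $\pi\pi'$ is the profile of a member of $\M(v)$.
If so, return the automaton. Otherwise, return ``nullary''.
\end{description}

All constants outside $P$ have the same profile. The automaton reads them as one
wild card $\star$, so its alphabet is finite. Equivalently, $\M(v)$ is given by
a regular tree grammar in which each occurrence of $\star$ stands for an
arbitrary constant outside $P$.

\begin{theorem}[Termination]\label{thm:term}
Each step of $\Lgg(v)$ is effective and terminates.
\end{theorem}
\begin{proof}
There are finitely many functions $B^X\to B$, so (Sat) stops and $m$-finality is
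decidable. For each subterm, a bottom-up automaton records its profile, its
variables in order of first occurrence, and which constant of $C$ it is, if any.
The last item lets it reject redexes. The reachable accepting states give the
profiles of the members of $\M(v)$, so (Chk) is a finite test. \qed
\end{proof}

\begin{example}
Modulo $\Abs$, for the pair $(g(\varepsilon_f,\varepsilon_f),\,g(f(a,b),b))$ we
obtain
\[\M=\{g(f(a,x_1),x_1),\ g(f(x_1,b),x_2)\}.\]
The set constructed in the arXiv version of~\cite{ACGK23} also contains
$g(f(x,y),y)$, which is strictly more general than the first member. So that set
is not always minimal. The conclusion of~\cite{ACGK23} that $\Abs$ is infinitary
is correct; see Example~\ref{ex:types}.
\end{example}

\section{Soundness and Completeness}\label{sec:correct}

\begin{theorem}[Soundness]\label{thm:sound}
The set $\M(v)$ consists of lggs of $v$ and contains exactly one member of each
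equivalence class of lggs.
\end{theorem}
\begin{proof}
Let $\theta$ have the variables $x_1,\dots,x_m$, where $m\le k$. If $\theta$ is
final, its profile is clearly $m$-final. Conversely, suppose that the profile is
$m$-final and $\theta\delta\in\G(v)$. There is $\delta'$ such that
$\delta\delta'$ is over $X$ and $\theta\delta\delta'\in\G(v)$. Then
$\delta\delta'$ is trivial, and so is $\delta$. Thus $\theta$ is final.

A final tuple is reduced, so it has at most $k$ variables. Exactly one of its
renamings therefore lies in $\M(v)$. Now apply Lemma~\ref{lem:final}. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
The test \emph{(Chk)} succeeds if and only if $v$ has an mcsg. In that case,
$\M(v)$ is an mcsg.
\end{theorem}
\begin{proof}
If $v$ is good, every $\theta\in\G(v)$ over $X$ has an instance
$\theta\delta\in\M(v)$. We may take $\delta$ over $X$, so the test succeeds.

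Suppose that the test succeeds. Then every member of $\G(v)$ has an instance
$\eta'$ over $X$ with the same profile as some $\eta\in\M(v)$. Let
$x_1,\dots,x_m$ be the variables of $\eta$. Replace the other variables of
$\eta'$ by a constant, which does not change its profile. We have
$h(\eta'\sigma)=h(\eta\sigma)$ for every substitution $\sigma$. In particular,
$\eta'\in\G(v)$. If $\eta'\delta\in\G(v)$ for an $m$-tuple $\delta$, then
$\eta\delta\in\G(v)$, so $\delta$ is trivial. Hence $\eta'$ is maximal, and $v$
is good. The last claim follows from Theorem~\ref{thm:sound}. \qed
\end{proof}

\begin{corollary}\label{cor:problem}
Given an LSC theory and a problem, one can compute the type of the problem.
\end{corollary}
\begin{proof}
Run $\Lgg$, and suppose that the problem is not nullary. If an accepted tree
contains $\star$, then $\M(v)$ is infinite. Otherwise its cardinality is that of
a regular tree language, which is computable. \qed
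\end{proof}

\section{Anti-Unification Type}\label{sec:type}

The type of a theory depends on infinitely many problems. We reduce it to
finitely many.

First, allowing tuples changes neither the type nor the ground type. Let
$e(x_1,\dots,x_m)$ be a term built from free symbols that contains every $x_i$.
The map $\theta\mapsto e(\theta)$ embeds $\G(v)$ in $\G(e(v))$, preserving and
reflecting $\preceq$. Its image is closed under instances within $\G(e(v))$. So
the type of the pair $e(v)$ is at least the type of $v$.

In Sections~\ref{sec:small} and~\ref{sec:ground}, all problems are ground.

\subsection{Small Witnesses for Nullarity}\label{sec:small}

\begin{lemma}\label{lem:witness}
Let $\theta$ be reduced in $\G(W)$, with witness $\alpha$. Then the pairs of
$\alpha$ are distinct and non-diagonal, and no component of $\alpha$ is dead. In
particular, $\theta$ has finitely many witnesses, and they are ground.
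\end{lemma}
\begin{proof}
Variables with equal pairs could be identified. A variable with a diagonal pair
could be replaced by a ground term. Every component is ground or dead, so a pair
with a dead component can be made diagonal. Each case contradicts reducedness.
Hence every component lies in $C$ or is a subterm of a member of $W$. \qed
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
\emph{(a)} If all problems in $W$ are good, so is $\G(W)$.
\emph{(b)} If $\theta\in\G(v)$ is reduced and all its witnesses are good, then
$\theta$ has a maximal instance in $\G(v)$.
\end{lemma}
\begin{proof}
(a) If a tuple has a strict instance in some $\G(w)$, $w\in W$, pass to an
instance that is maximal in $\G(w)$. No later strict instance lies in $\G(w)$,
so this happens at most $|W|$ times.

(b) Let $W$ be the set of witnesses of $\theta$. Then $\theta\delta\in\G(v)$ if
and only if $\delta\in\G(W)$. By (a), $\G(W)$ has a maximal member $\delta$. If
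$\theta\delta\delta'\in\G(v)$, then $\delta\delta'$ is equivalent to $\delta$.
Hence $\theta\delta$ is maximal. \qed
\end{proof}

A problem is \emph{simple} if all its components are constants and no free
constant occurs in it twice. The \emph{weight} of a ground term or problem is
its number of occurrences of symbols outside $C$. The next lemma bounds the
depth of the problems that we must consider.

\begin{lemma}\label{lem:simple}
If all simple problems are good, then all ground problems are good.
\end{lemma}
\begin{proof}
Otherwise take a problem $v$ of least weight that is not good, and
$\theta\in\G(v)$ without a maximal instance. Obtain $\hat v_L$ and $\hat v_R$
from $v_L$ and $v_R$ by replacing each component outside $C$ by its own new
variable.

\emph{Every instance of $\theta$ in $\G(v)$ generalizes $\hat v_L$ and
$\hat v_R$.} It suffices to treat a reduced instance $\theta'$. By
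Lemma~\ref{lem:descent}, it has a witness $\alpha$ that is not good. By
Lemma~\ref{lem:witness}, the components of $\alpha$ outside $C$ occupy disjoint
positions in $v$. So $\alpha$ weighs at most as much as $v$ on each side, and
equality holds by the choice of $v$. Let $\sigma$ be either side of $\alpha$.
Equality means that $\theta'\sigma_C$ has no symbol outside $C$ and no repeated
variable. It is thus a renaming of $\hat v_L$ or $\hat v_R$, respectively.

Form a simple problem $v^\circ$ by replacing the variables of $\hat v_L$ and
$\hat v_R$ by distinct free constants $\bar a$ that occur neither in $\theta$
nor in $v$. Let $\bar t$ be the components of $v$ for which they stand. Since
$\theta\in\G(v^\circ)$, it has a final instance $\eta$ in $\G(v^\circ)$.
Replacing $\bar a$ by $\bar t$ in $\eta$ gives an instance $\eta'\in\G(v)$ of
$\theta$. It has the same variables as $\eta$, by Lemma~\ref{lem:prune}.

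Suppose $\eta'\delta\in\G(v)$. Then $\eta'\delta\sigma=\hat v_L$ for some
$\sigma$. Regard the constants $\bar a$ of $\eta$ as variables with the values
$\bar t$. These values are outside $C$ and do not occur in $\hat v_L$, so they
are dead. Hence $\eta\delta\sigma=\hat v_L$ as well. The same holds on the
right, so $\eta\delta\in\G(v^\circ)$, and $\delta$ is trivial. Thus $\eta'$ is a
maximal instance of $\theta$, a contradiction. \qed
\end{proof}

It remains to bound the length. This is harder, because variables that carry
different free constants cannot be identified, and the variable that carries a
given constant may depend on the witness.

For a problem $w$, let $\gen w$ be the subalgebra generated by its pairs. It
contains all diagonal pairs. The \emph{rank} of $w$ is
$\rk(w)=|\gen w\cap C^2|$. We write $(w,u)$ for concatenation, and treat tuples
as sets in expressions such as $\gamma\subseteq\gen w$ and $u\cap C^2$.

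\begin{lemma}\label{lem:local}
Let $(w,u)$ be simple. If each component of a pair in $\gen{w,u}$ lies in $C$ or
occurs in $w$, then this pair belongs to $\gen{w,u\cap C^2}$.
\end{lemma}
\begin{proof}
Write the pair as $p(w,u)$. The free constants of $u$ do not occur in it, so
they are dead. Every pair of $u$ outside $C^2$ can thus be made diagonal. \qed
\end{proof}

\begin{theorem}\label{thm:cutoff}
Let $N=(|C|+2)^4$. If all simple problems of length at most $N$ are good, then
all ground problems are good.
\end{theorem}

The proof finds a subalgebra $S$ that the witnesses of a bad generalization
cannot be forced to leave. It then builds instantiations of bounded length that
can be undone inside $S$ only with the help of more and more pairs from $C^2$.

\begin{proof}
Suppose not. By Lemma~\ref{lem:simple}, there is a finite set $F$ of free
constants such that some simple problem with pairs in $\Lambda=(C\cup F)^2$ is
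not good. Choose such a problem $v$ with $|\gen v\cap\Lambda|$ as large as
possible. Put $S=\gen v$, and take $\theta\in\G(v)$ without a maximal instance.

\smallskip\noindent\textbf{Step 1.}
\emph{Every instance of $\theta$ in $\G(v)$ has a witness contained in $S$.}
Pass to a reduced instance. By Lemma~\ref{lem:descent}, it has a witness
$\alpha$ that is not good. By Lemma~\ref{lem:witness}, $\alpha$ is simple and
contained in $\Lambda$. Since $S\subseteq\gen\alpha$, the choice of $v$ gives
$\alpha\subseteq S$. Evaluating the instantiating substitution at $\alpha$ gives
the required witness.

\smallskip\noindent\textbf{Step 2.}
Let $n$ be the least length of a tuple that generates $S$, and call the
generating tuples of this length \emph{bases}. For a basis $\beta$, write
$v=p(\beta)$. No component of $\beta$ is dead here, since its pair could be made
diagonal and omitted. So every basis is simple and contained in $\Lambda$, and
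there are finitely many bases.

A \emph{block} is a tuple $w$ such that $(w,u)$ is a basis for some $u$. A
\emph{run} of a tuple of terms $\delta$ is a pair $(\gamma,u)$ such that
$\gamma\subseteq S$ and $(\delta(\gamma),u)$ is a basis.

\emph{Every generalization $\delta$ of a block has a run.} Extend the block to a
basis $\beta$, and extend $\delta$ by new variables to $\delta^+\in\G(\beta)$.
By Step~1, $\theta$ has a witness of the form $p(\beta)$. So
$\theta p\delta^+\in\G(v)$, and this tuple has a witness $\gamma^+\subseteq S$.
The $n$-tuple $\delta^+(\gamma^+)$ lies in $S$ and generates $v$. It is
therefore a basis, which gives a run of $\delta$.

\smallskip\noindent\textbf{Step 3.}
\emph{Some block of length at most $m_0=(|C|+1)^2+1$ has a nontrivial
generalization $\delta_0$.} Fix a basis $\beta$. As above, $\theta$ has an
instance $\theta_1$ over $x_1,\dots,x_n$ with $\theta_1(\beta)=v$. Write
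$\beta=q(v)$.

Suppose that the identity is the only tuple $\mu$ over these variables with
$\mu(\beta)=\beta$. Then $q\theta_1$ is the identity. Any
$\theta_1\delta\in\G(v)$ has a witness $p(\beta)$ by Step~1, and
\[(\delta p)(\beta)=(q\theta_1\delta p)(\beta)=q(v)=\beta.\]
So $\delta p$ is the identity, and $\theta_1$ is maximal. This is a
contradiction.

After reordering, we thus have a term $t\ne x_1$ with $t(\beta)=\beta_1$. It is
not a variable, because the pairs of a basis are distinct. The free constants of
$\beta_2,\dots,\beta_n$ are dead in $t(\beta)$. Among $x_2,\dots,x_n$, identify
the variables whose pairs differ only in the names of free constants, keeping
one representative of each class. There are at most $(|C|+1)^2$ classes. The
resulting term $t'$ is not a variable and still has the value $\beta_1$. Let
$\delta_0$ consist of $t'$ and the representatives. It generalizes a block, and
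it is nontrivial by Lemma~\ref{lem:count}.

\smallskip\noindent\textbf{Step 4.}
For $0\le j\le|C|^2+1$, we construct a nontrivial generalization $\delta_j$ of a
block of length at most $m_0+j|C|^2$, with the following property.
\begin{quote}
$(P_j)$\quad If $(\gamma,u)$ is a run of $\delta_j$, $u'$ is a subtuple of $u$,
and $\gamma\subseteq\gen{\delta_j(\gamma),u'}$, then
$\rk(\delta_j(\gamma),u')\ge j$.
\end{quote}
All these lengths are at most $N$. Property $(P_0)$ is immediate.

Given $\delta_j$ with $j\le|C|^2$, take a run $(\gamma,u)$. Put
$w=\delta_j(\gamma)$ and $u^0=u\cap C^2$. Make every pair of $\gamma$ with a
dead component diagonal. Lemma~\ref{lem:local} applies to the other pairs, so
$\gamma=\tau(w,u^0)$ for a tuple of terms $\tau$ over variables $\bar x,\bar y$.
Define
\[\lambda=(\delta_j\tau,\ \bar y).\]
This is an $m$-tuple over $m$ variables, where $m=|w|+|u^0|$. It maps the block
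$(w,u^0)$ to itself. It is nontrivial because $\delta_j$ is.

Let $W$ be the set of all blocks of length $m$. They are simple and $m\le N$, so
$\G(W)$ is good by the hypothesis and Lemma~\ref{lem:descent}. Put
$k=|\Lambda|+1$. The $k$-fold composite $\lambda^k$ lies in $\G(W)$. Let
\[\delta_{j+1}=\lambda^k\eta\]
be a final instance of it in $\G(W)$, where $\eta$ uses only variables of
$\delta_{j+1}$. This tuple generalizes a block, and it is nontrivial because
$\lambda$ is.

To prove $(P_{j+1})$, let $(\gamma,u)$ now be any run of $\delta_{j+1}$. For
$0\le i\le k$, put $w_i=(\lambda^{k-i}\eta)(\gamma)$. Then
$w_0=\delta_{j+1}(\gamma)$, $w_i=\lambda(w_{i+1})$, and
\[\gen{w_0}\subseteq\gen{w_1}\subseteq\dots\subseteq\gen{w_k}
\subseteq\gen\gamma\subseteq S.\]
Each $(w_i,u)$ is a basis, so $w_i\subseteq\Lambda$. Hence
$\gen{w_i}=\gen{w_{i+1}}$ for some $i<k$. Call this subalgebra $T$.

\emph{(a) $|T\cap C^2|\ge j$.} We have $w_i=(\delta_j(\gamma'),u'')$, where
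$\gamma'=\tau(w_{i+1})$ and $u''$ consists of the last $|u^0|$ pairs of
$w_{i+1}$. So $(\gamma',(u'',u))$ is a run of $\delta_j$, and
$\gamma'\subseteq T=\gen{\delta_j(\gamma'),u''}$. Apply $(P_j)$.

\emph{(b) $\gamma\not\subseteq T$.} Otherwise $\gamma=q(w_i)=(q\mu)(\gamma)$ for
some $q$, where $\mu=\lambda^{k-i}\eta$. Then $\delta_{j+1}q\mu\in\G(W)$, so
$q\mu$ is trivial by finality. Choose $\nu$ such that $q\mu\nu$ consists of
$|\gamma|$ distinct variables. Since $(\gamma,u)$ generates $S$ and $n=m+|u|$,
we have $|\gamma|\ge m$. By Lemma~\ref{lem:count}, all these variables are
components of the $m$-tuple $\mu\nu$. So $\mu$ is trivial. As $i<k$, $\lambda$
is trivial too, a contradiction.

Now let $\gamma\subseteq\gen{w_0,u'}$ for a subtuple $u'$ of $u$. Then
$T\subseteq\gen{w_0,u'}$. If $\rk(w_0,u')\le j$, then (a) gives
$u'\cap C^2\subseteq T$. The tuple $\delta_{j+1}$ is reduced in $\G(W)$, and
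$\gamma$ is one of its witnesses. By Lemma~\ref{lem:witness}, every component of
$\gamma$ lies in $C$ or occurs in $w_0$. Lemma~\ref{lem:local} yields
$\gamma\subseteq\gen{w_0,u'\cap C^2}\subseteq T$, contrary to (b). This proves
$(P_{j+1})$.

\smallskip
Finally, let $j=|C|^2+1$. Take a run $(\gamma,u)$ of $\delta_j$, and apply
$(P_j)$ with $u'=u$. We obtain a rank larger than $|C|^2$, which is impossible.
\qed
\end{proof}

\subsection{The Ground Type}\label{sec:ground}

Suppose that all ground problems are good. Let $P\supseteq C$ be a finite set of
ground terms closed under subterms. Take a final generalization of a problem
that lists $P^2$, and let $Z$ be a witness of it. We call $Z$ a \emph{frame} for
$P$. Its pairs are distinct and non-diagonal, and
$Z\subseteq P^2\subseteq\gen Z$. By finality, every member of $\G(Z)$ is
trivial.

Index $Z$ by variables $\bar z$. A \emph{lift} of a pair $w$ is a term $p$ over
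$\bar z$ with $p(Z)=w$. Lifts of non-diagonal pairs are not ground, so
substituting them acts literally.

\begin{lemma}\label{lem:frame}
\emph{(a)} The lifts of $w\in P^2$ form a complete subset of $\G(w)$.
\emph{(b)} For every pair $w$, the tuples $(p,\bar z)$, with $p$ a lift of $w$,
are pairwise inequivalent lggs of $(w,Z)$.
\emph{(c)} The only lift of $Z_i$ is $z_i$.
\end{lemma}
\begin{proof}
(a) A reduced generalization of $w$ has a witness in $P^2$. Substitute lifts of
its pairs. (b) If $(p,\bar z)\delta\in\G(w,Z)$, then $\delta\in\G(Z)$, so
$\delta$ is trivial. If $(p,\bar z)\delta=(p',\bar z)$, then $\delta$ is the
identity. (c) Replacing $z_i$ in $\bar z$ by a lift of $Z_i$ gives a member of
$\G(Z)$. Apply Lemma~\ref{lem:count}. \qed
\end{proof}

We need one construction twice. Take a frame for $C\cup\{a,b\}$, where $a$ and
$b$ are distinct free constants. Consider a rule $f(l_1,\dots,l_n)\to r$ and a
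variable $l_i$. For $j\ne i$, let $c_j=l_j$ if $l_j\in C$, and $c_j=a$
otherwise. The \emph{left context} of the rule at $i$ has root $f$, a hole at
position $i$, and lifts of $(c_j,b)$ as its other arguments. The \emph{right
context} uses lifts of $(b,c_j)$. When such a context is evaluated at $Z$, the
rule applies on the named side. Putting a term outside $C$ into the hole gives a
normal form.

A \emph{test problem} is a problem of length at most $N$ whose components are
constants. Up to renaming free constants, there are finitely many.

\begin{theorem}\label{thm:ground}
The ground type of $E$ is given by the first case that applies.
\begin{enumerate}
\item It is nullary if some test problem is nullary.
\item It is infinitary if $R$ has an erasing rule or some test problem is
infinitary.
\item It is finitary if one of the following holds:
\begin{enumerate}
\item $R$ has a collapsing rule;
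\item two distinct rules have the same root symbol and right side;
\item there are symbols $f\ne g$ and constants $c\ne d$ such that both $f$ and
$g$ have a rule with right side $c$ and a rule with right side $d$.
\end{enumerate}
\item Otherwise it is unitary.
\end{enumerate}
\end{theorem}
\begin{proof}
Case~1 is clear. If it does not apply, all ground problems are good by
Theorem~\ref{thm:cutoff}, so frames exist.

\smallskip\noindent\emph{Case 2 is sufficient.}
Only erasing rules need an argument. Let $D$ and $D'$ be the left and right
contexts of such a rule at an erased variable. As $e$ ranges over the free
constants, the terms $D[D'[e]]$ are distinct normal forms with the same value at
$Z$. Apply Lemma~\ref{lem:frame}(b).

\smallskip\noindent\emph{Case 2 is necessary.}
Suppose that no rule is erasing and that a pair $w$ is infinitary. Choose a
frame $Z$ for a set $P$ with $w\in P^2$. By Lemma~\ref{lem:frame}(a), $w$ has
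infinitely many lifts.

Every rule is now ground or of the form $f(\bar c,x,\bar c')\to x$. So the
normal form of $f(t_1,\dots,t_n)$ weighs at least as much as the $t_i$ together.
If it lies in $P$, then so does every $t_i$. Hence all subterms of lifts of $w$
have values in $P^2$. The lifts therefore use finitely many symbols, and their
depth is unbounded. One of them has subterms $K[p]$ and $p$ with the same value
$w'$, where the context $K$ is nonempty and $p$ is not a leaf.

By the weight inequality, all variables of $K$ have pairs in $C^2$. On a side
where the component of $w'$ is outside $C$, this component is live in the hole,
and Lemma~\ref{lem:prune} shows that $K$ evaluates to the empty context. Obtain
$w''$ from $w'$ by replacing a left component outside $C$ by $a$, and a right
component outside $C$ by $b$. Then $K$, evaluated at $Z$, fixes $w''$.

Let $Z'$ be a frame for $C\cup\{a,b\}$. Obtain $K'$ from $K$ by replacing each
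variable by a lift of its pair over $Z'$. If $w'\in C^2$, the variables of $p$
also have pairs in $C^2$, and we translate $p$ to $p'$ in the same way.
Otherwise let $p'$ be any lift of the non-diagonal pair $w''$. In both cases
$p'\notin C$. So $p',K'[p'],K'[K'[p']],\dots$ are distinct normal forms, and all
are lifts of $w''$. By Lemma~\ref{lem:frame}(b), $(w'',Z')$ is infinitary. It is
a test problem, since its length is at most $(|C|+2)^2+1$.

\smallskip\noindent\emph{Case 3 is sufficient.}
The ground type is now at most finitary, and no rule is erasing. By
Lemma~\ref{lem:frame}(b), it suffices to find a pair with two lifts. Call an
equation $w=f(w_1,\dots,w_n)$, $n\ge1$, a \emph{decomposition} of $w$. Let the
$a_j$ and $b_j$ be distinct free constants.

For a collapsing rule with its variable at position $i$ and constants $c_j$
elsewhere, $(f(\bar a),f(\bar b))$ has two decompositions. One has the arguments
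$(a_j,b_j)$. The other has $(f(\bar a),b_i)$ at position $i$ and $(c_j,b_j)$
elsewhere. If there is no collapsing rule, all rules are ground. Distinct rules
$f(\bar c)\to c$ and $f(\bar c')\to c$ then decompose $(c,f(\bar b))$ into the
pairs $(c_j,b_j)$ and into the pairs $(c'_j,b_j)$. In these two cases all
arguments are non-diagonal. In case (c), $(c,d)$ has a decomposition with root
$f$ and one with root $g$. Each has a non-diagonal argument, whose lift prevents
every ground rule from applying.

In each case, take a frame for a set that contains all terms involved. Lifting
the arguments gives two distinct normal lifts of the same pair.

\smallskip\noindent\emph{Case 4.}
All rules are ground, and the failure of 3(b) makes every operation injective on
ground normal forms. So a term with a variable has a non-diagonal value at a
frame, and a diagonal pair has only its ground lift.

A non-diagonal pair has at most one decomposition. Its root is fixed by a
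component outside $C$, if there is one, and otherwise by the failure of 3(c).
Injectivity then fixes the arguments. Two lifts of a non-diagonal pair are
therefore equal, by induction on size: use Lemma~\ref{lem:frame}(c) if one is a
variable, and the unique decomposition otherwise. By Lemma~\ref{lem:frame}(a),
every ground pair is unitary. \qed
\end{proof}

\subsection{Inputs with Variables}

An input variable cannot be written into a generalization as a fixed symbol. So
a pair that contains one cannot be made diagonal, even when its other component
is dead. The next theorem determines the effect on the type.

\begin{theorem}\label{thm:vars}
If $R$ has an erasing rule and a collapsing rule, possibly the same one, then
$E$ is nullary. Otherwise the type of $E$ equals its ground type.
\end{theorem}
\begin{proof}
We may assume that all ground problems are good.

\smallskip\noindent\emph{No erasing rule.}
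Replace the variables of $s$ and of $t$ by disjoint sets of new free constants.
A free constant of a term occurs in all its instances. So no common
generalization of the new terms contains a new constant, and the two pairs have
the same generalizations.

\smallskip\noindent\emph{An erasing rule, but no collapsing rule.}
The ground type is infinitary, so we must show that every $g\in\G(s,t)$ has a
maximal instance. Rewriting now only replaces subterms by constants. Call a
position \emph{open} if $s$ or $t$ has a non-ground subterm there. In passing to
an instance within $\G(s,t)$, no rule is applied at an open position. Replace
$g$ by an instance in $\G(s,t)$ with as many non-variable open positions as
possible, and take it reduced. Let $Y$ be its set of variables at open
positions. Whenever $g\delta\in\G(s,t)$, $\delta$ maps $Y$ to variables.

Let $x\notin Y$ be a variable of $g$. Under any witness, each component of its
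pair is ground or dead. As $g$ is reduced, neither is dead and the pair is not
diagonal. So the pairs that $x$ receives form a finite set $W_x$ of non-diagonal
ground pairs. By Lemma~\ref{lem:descent}(a), $\G(W_x)$ has a final member.
Substitute it for $x$, using new variables. The result lies in $\G(s,t)$. Any
further instantiation within $\G(s,t)$ is trivial on the new variables. Without
collapsing rules, a trivial tuple consists of variables.

Treat the other variables of $g$ outside $Y$ in turn. Their sets of pairs can
only shrink during this process. Every instance in $\G(s,t)$ of the resulting
term arises by identifying variables. There are finitely many up to renaming, so
one is maximal.

\smallskip\noindent\emph{Both kinds of rule.}
Let $Z$ be a frame for $P=C\cup\{a,b\}$. Let $D$ be the right context of an
erasing rule at an erased variable. Let $K$ be the left context of a collapsing
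rule at its returned variable. Put $\theta=(D[y],\bar z)$. Let $v$ be its value
when $\bar z$ receives $Z$ and $y$ receives $(x,a)$, where $x$ is a variable. An
instance $\theta\{y\mapsto t,\ \bar z\mapsto\zeta\}$ has the value $v$ at
$\alpha$ exactly when $\zeta(\alpha)=Z$ and the left component of $t(\alpha)$
is $x$.

Take such an instance and witness. Replace by $a$ the left components that are
dead in $(t,\zeta)$ and the right components that are dead in $\zeta$. Then one
variable, which we rename $y$, has a pair $(x,c)$ with $c\in P$. All others have
pairs in $P^2$. Substituting lifts for them gives $(t',\zeta')$ over $y,\bar z$,
where $y$ occurs in $t'$.

The value $x$ is dead in $\zeta'$, so there we may give $y$ a non-diagonal pair
$(c_0,c)\in P^2$ instead. Substituting a lift of this pair acts literally, and
by Lemma~\ref{lem:frame}(c) it turns $\zeta'$ into $\bar z$. Hence $\zeta'$
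consists of variables. None of them is $y$, since $x$ does not occur in $Z$. So
$\zeta'=\bar z$.

Thus every instance of $\theta$ in $\G(v)$ has a further instance
$(D[t'],\bar z)\in\G(v)$ that contains $y$. Substituting $K[y]$ for $y$ keeps it
in $\G(v)$ and makes it larger. A substitution leading back would have to fix
$\bar z$. If it maps $y$ into $C$, then $y$ disappears. Otherwise it acts
literally and cannot decrease size. So the instance is strict, and $\theta$ has
no maximal instance. \qed
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Over signatures with finitely many symbols of positive arity, a free symbol of
arity at least two, and infinitely many free constants, the type and the ground
type of an LSC theory are computable from its axioms and signature.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:flat}. If $x\approx_E y$, both types are unitary. Otherwise
compute the types of the finitely many test problems by
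Corollary~\ref{cor:problem}, and apply Theorems~\ref{thm:ground}
and~\ref{thm:vars}. \qed
\end{proof}

\begin{example}\label{ex:types}
Suppose that every reduced generalization of a simple problem without diagonal
pairs is a tuple of variables. Then these problems are good. By
Lemmas~\ref{lem:witness}--\ref{lem:simple}, so are all ground problems.

This holds for $\Abs$, where a non-variable term has at most one constant among
its instances. The rules are erasing and not collapsing, so $\Abs$ is
infinitary. The same argument applies when several symbols, of any arities of at
least two, share one absorption constant.

Now let $E=\{f(x,e)\approx x,\ g(\varepsilon,x)\approx\varepsilon\}$. Under a
witness without diagonal pairs, induction shows that $e$ is the only normal form
with value $(e,e)$. A non-variable term whose value is a non-diagonal pair of
constants would therefore have the form $f(t,e)$, which is not normal. So the
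ground type of $E$ is infinitary. Its type is nullary by
Theorem~\ref{thm:vars}. Treating input variables as constants can thus change
the type.
\end{example}

\section{Beyond Shallow Axioms}\label{sec:undec}

Corollary~\ref{cor:problem} fails when variables may occur deeper in the axioms.

\begin{theorem}\label{thm:undec}
There is a fixed finite convergent left-linear system, with variables at depth
at most three and each right side a proper subterm of its left side, modulo
which the following are undecidable for ground pairs: having an lgg, having an
mcsg, and being unitary.
\end{theorem}
\begin{proof}
By the Novikov--Boone theorem, some finitely presented group $H$ has an
undecidable word problem~\cite{Boo59}. After adding generators for inverses and
for subwords of relators, $H$ has a monoid presentation over a finite alphabet
$\Gamma$ whose relations are of the form $r=1$ with $1\le|r|\le3$.

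Use a binary symbol for each letter, a unary symbol $\ell$, constants $a,b$, and
\emph{numerals} $0,1,2,3$. For a word $u=f_1\cdots f_k$, write
$u[t]=f_1(\cdots f_k(t,0)\cdots,0)$. The rules are
\[\ell(a)\to a,\qquad \ell(b)\to b,\qquad
f(u[x],k)\to x\quad\text{for each relator $fu$ of length $k$.}\]
They decrease size and do not overlap, so the system is convergent. We show that
$(u[a],b)$ is unitary if $u\ne1$ in $H$, and has no lgg if $u=1$.

For a word $p$ and a constant $c$, call $p[c]$ a \emph{stack over $c$}. Let
$t_1,t_2$ be normal. If $f(t_1,t_2)$ normalizes to $p[c]$, then $t_2$ is a
numeral and $t_1=p'[c]$, where $fp'=p$ in $H$. If $\ell(t_1)$ normalizes to a
stack, then this stack is $t_1$, and it is $a$ or $b$. A term headed by a free
symbol of positive arity never normalizes to a stack.

Apply these observations from the root of a generalization $g$ of $(u[a],b)$,
under a witness. Subterms off the leftmost branch evaluate to stacks over
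numerals. A subterm on that branch evaluates to $(p[a],p'[b])$, where
\[wp=u\quad\text{and}\quad wp'=1\quad\text{in }H,\]
and $w$ is the word of letters above it. So $g$ contains neither $a$ nor $b$,
and the branch ends in a variable $y$ that occurs nowhere else. The symbol
$\ell$ can occur only on the branch, at places where $p$ and $p'$ are empty.

If $u\ne1$, then $g$ does not contain $\ell$. Its reduction to $b$ under the
witness uses no rule that mentions $b$, so it remains valid when $b$ is replaced
by a variable. Hence every generalization is equivalent to a variable, and the
pair is unitary.

If $u=1$, the words $p,p'$ at $y$ are equal in $H$. Two insertions of relators
into a word can always be joined by one further insertion on each side. Hence
some word $q$ is obtained from both $p$ and $p'$ by insertions. Let $Q[\cdot]$
be the context $q[\cdot]$ with distinct new variables as second arguments.
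Follow the deletions that lead from $q$ to $p$. Assign $k$ to the variable at
the first letter of each deleted relator of length $k$, and $0$ to all other new
variables. Then $Q[x]$ reduces to $p[x]$. Another assignment reduces it to
$p'[x]$. Therefore $g'=g\{y\mapsto Q[\ell(y)]\}$ is again a generalization, with
$y$ receiving $(a,b)$.

Every rule preserves the numbers of occurrences of $a$ and of $b$. On terms
without these constants, rewriting also preserves the number of occurrences of
$\ell$. This number therefore cannot decrease from a generalization to an
instance that is a generalization. It is larger in $g'$ than in $g$. So $g'$ is
a strict instance of $g$, and no lgg exists. \qed
\end{proof}

\section{Conclusion}

For linear shallow subterm-collapsing theories with free symbols, the type of
the theory, the type of each problem, and a grammar for each existing mcsg are
all computable. Absorption, units, conditionals, and ground equations can thus
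be combined freely without a new analysis for each combination. For individual
problems, decidability is lost once variables may occur at depth three.

The procedure enumerates functions on a finite algebra, and we have not tried to
make it efficient. Its optimal complexity remains open. So do the case of
variables at depth two, and the extension to shallow axioms that are non-linear
or permutative, such as idempotence and commutativity.

\end{document}
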